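# An Exact $2^{n/2+o(n)}$-time Algorithm for the Airplane Refueling Problem: the Split Search Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the airplane refueling problem, $n$ airplanes share fuel in flight and drop out one at a time, and we must choose the order that takes the last of them farthest. The problem is NP-hard, and the best worst-case bound for solving it has been the $O(n2^n)$ operations of dynamic programming over subsets. We give a deterministic algorithm that solves every instance with rational data of total length $\ell$ in time and space $2^{n/2+O(\sqrt n\log n)}\ell^{O(1)}$. It is built on the sequential feasible solutions of Cui and Li, but does not enumerate them. We also show that, with ties broken by a fixed rule, the largest possible number of these solutions is exactly the $n$th Catalan number, and that estimating their number within a factor $2^{n/9}$ is NP-hard.

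## 1 Introduction

The Airplane Refueling Problem (ARP) goes back to a puzzle of Gamow and Stern [1], and Woeginger [2] asked for its complexity. Airplane $A_j$, for $1\le j\le n$, holds $v_j$ units of fuel and burns $c_j$ units per kilometer. The airplanes leave together, pass fuel to one another in the air, and drop out one by one. We seek the drop out order that maximizes the distance reached by the last airplane.

Earlier work concerns approximation, hardness and exact algorithms. Gamzu and Segev [3] gave a polynomial-time approximation scheme. Gmeiner and Schulz [4] connected ARP to block stacking and robust appointment scheduling. Harks [5] recently proved that its decision version is NP-complete. Vásquez [6] showed that local precedence between two airplanes implies global precedence, and Li et al. [7] turned this into an algorithm that lists all orders obeying the precedence rules. To our knowledge, the best worst-case bound is still the $O(n2^n)$ operations of dynamic programming over subsets [7, 8].

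Cui and Li [9] introduced the closely related sequential feasible solutions and proposed to enumerate them. They asserted that their number $Q_n$ is at most $2^{n-2}$, and that it becomes polynomial once $n$ passes an inflection point. They also proposed to forecast $Q_n$ before starting the search. We show that, for the definition stated there, $Q_n$ can be $4^{n-o(n)}$ and is NP-hard to estimate. Nevertheless, the structure behind the definition is strong enough to halve the exponent of the best known algorithm.

**Main result (Theorem 4).** *ARP with $n$ airplanes and rational data of total binary length $\ell$ can be solved exactly and deterministically in time $2^{n/2}\,n^{O(\sqrt n)}\,\ell^{O(1)}$.*

The exponent $1/2$ is that of the meet-in-the-middle algorithm of Horowitz and Sahni [10] for Subset Sum. The reduction in [5] turns a Partition instance with $m$ numbers into $m+2$ airplanes, so any exponent achieved for ARP is also achieved for Subset Sum. For Subset Sum, $1/2$ was improved only in 2026 [11, 12], and the smallest value we know to have been announced is $0.49$. We do not claim that $1/2$ is optimal for ARP.

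## 2 Preliminary

We identify $A_j$ with its index $j\in[n]=\{1,\dots,n\}$, where $n\ge2$. After scaling, all $v_j$ and $c_j$ are positive integers. We number the airplanes so that $c_1\le\dots\le c_n$, with equal rates in order of nonincreasing volume. Put $c(X)=\sum_{j\in X}c_j$ and $\bar c=c([n])$.

An *order* of $X\subseteq[n]$ lists $X$ starting from the airplane that flies farthest, so it is the reverse of the drop out order. We allow a *load* $t\ge0$, the total rate of other airplanes that outlast all of $X$. The load of $j$ in an order $\pi$, and the distance contributed by $\pi$, are

$$\mathcal C_j=t+c(\{i: i\text{ precedes }j\text{ in }\pi\}),\qquad S_\pi(t)=\sum_{j\in X}\frac{v_j}{\mathcal C_j+c_j}.$$

Let $F_X(t)=\max_\pi S_\pi(t)$. ARP asks for an order attaining $F_{[n]}(0)$.

**Definition 1.** A **range function** is a function $\sum_{j\in X}v_j/(t+z_j)$ with $X\subseteq[n]$ and integers $1\le z_j\le\bar c$. Given a list of range functions, the *winner* at $t$ is the first member that attains the maximum at $t$. The **table** of the list divides $\{0,\dots,\bar c\}$ into maximal intervals with a constant winner, called *runs*, and records the winners.

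**Lemma 1.** *The table of $N$ range functions has at most $4nN^2$ runs. The tables of two lists can be merged into the table of their concatenation in time $\ell^{O(1)}$ per input run.*

*Proof.* The difference of two range functions has the sign of an integer polynomial of degree less than $2n$ with coefficients of $\ell^{O(1)}$ bits. Along the integers, this sign changes at most $4n$ times. A new run starts only where the sign changes for some pair, which gives the bound.

To merge, take the common refinement of the two tables. On each interval, locate the sign changes of the difference of the two winners by Sturm sequences and bisection. Then join neighboring intervals with the same winner. ∎

We also use Markov's inequality: a real polynomial $p$ of degree at most $d$ satisfies $\max_{[-1,1]}|p'|\le d^2\max_{[-1,1]}|p|$. By taking inner products, it holds for polynomials with values in a Euclidean space. All constants in $O(\cdot)$ are absolute.

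## 3 Overall strategy

We consider the two questions of [9]: how fast can an exact search be, and can the number of sequential feasible solutions be predicted?

For the first question, call the airplanes $1,\dots,\lfloor n/2\rfloor$ *light* and the others *heavy*. In an optimal sequential feasible solution, the light airplanes cut the heavy ones into stretches. We show that only polynomially many sets $X$ can form a stretch, and that the load of a stretch lies in a known set of about $2^{n/2}$ values. It therefore suffices to tabulate $F_X(t)$ for all loads at once.

There are two obstacles. First, $X$ can have about $4^{|X|}$ sequential feasible solutions. In Section 4 we show that a list of about $2^{|X|}$ orders contains an optimum for every load. Second, two orders may overtake each other many times as the load grows, and Lemma 1 bounds the table only quadratically. In Section 5 we prove an almost linear bound and assemble the algorithm.

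Section 6 answers the second question negatively, and Section 7 gives a small example.

## 4 Sequential feasible solutions and their number

### 4.1 Definition and existence

The *relative distance factor* of airplane $j$ is $\varphi_j(t)=v_j/(c_j(c_j+t))$, as in [7, 9]. For $a<b$, the ratio $\varphi_b/\varphi_a$ is strictly increasing if $c_a<c_b$. If $c_a=c_b$, it is a constant, which is less than 1 unless the two airplanes are identical. Hence the sets

$$B_a(t)=\{b>a:\varphi_b(t)>\varphi_a(t)\}$$

grow with $t$. They form a chain $\mathcal B_a=\{B_a(t):t\ge0\}$ of at most $n$ sets, computable in polynomial time.

**Definition 2.** An order of $X$ is a **sequential feasible solution** at load $t$ if, for all $a<b$ in $X$, airplane $b$ precedes $a$ exactly when $b\in B_a(\mathcal C_a)$. We write $Q_n$ for the number of sequential feasible solutions of the whole fleet at load 0.

This is [9, Definition 4] with ties broken. That definition requires the earlier of two airplanes to have at least as large a factor as the later one, at one of their two loads. By monotonicity, the test at $\mathcal C_a$ is always the weaker one. So the definitions differ only when $\varphi_a(\mathcal C_a)=\varphi_b(\mathcal C_a)$, where we put $a$ first. The rule of [7] is stricter, and our statements about $Q_n$ do not refer to it.

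The next theorem is essentially due to Vásquez [6]; see also [9, Theorem 2]. We include a proof.

**Theorem 1.** *For every $X$ and $t\ge0$, some order attaining $F_X(t)$ is a sequential feasible solution.*

*Proof.* Take an optimal order in which identical airplanes appear by increasing index. Suppose that $a<b$ violate Definition 2. Let $z$ be the load of the earlier of the two, and let $M$ be the part of the order between them. Put

$$\mu=c(M),\qquad \Delta=c_b-c_a,\qquad E=z+c_a+c_b+\mu,\qquad g=S_M.$$

Each term of $g(x)$ has the form $v/(x+y)$ with $0<y\le\mu$. We show that exchanging $a$ and $b$ increases the distance.

(1) Suppose the order contains $aMb$ and $\varphi_b(z)>\varphi_a(z)$. Scale all volumes so that $v_a=c_a(z+c_a)$. Then $v_b>c_b(z+c_b)$. Since $Mab$ is no better,

$$g(z)-g(z+c_a)\le \frac{c_a\mu}{z+c_a+\mu}.$$

Term by term, the ratio of $g(z+c_a)-g(z+c_b)$ to $g(z)-g(z+c_a)$ is $\Delta(z+y)/(c_a(z+c_b+y))$. This is largest at $y=\mu$. So the loss of $M$ in the exchange is at most

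$$\frac{\mu\Delta(z+\mu)}{(z+\mu+c_a)(z+\mu+c_b)}\le\frac{\mu\Delta}{E}.$$

Together, $a$ and $b$ gain more than $[c_b(c_a+\mu)-c_a(c_b+\mu)]/E=\mu\Delta/E$.

(2) Suppose the order contains $bMa$ and $\varphi_b(\mathcal C_a)\le\varphi_a(\mathcal C_a)$. The airplanes are not identical, so $\varphi_b(z+\mu)<\varphi_a(z+\mu)$. Scale so that $v_a=c_a(z+\mu+c_a)$. Then $v_b<c_b(z+\mu+c_b)$. Since $baM$ is no better,

$$g(z+c_b)-g(z+c_a+c_b)\ge\frac{v_a\mu}{(z+c_a+c_b)E}.$$

Term by term, the ratio of $g(z+c_a)-g(z+c_b)$ to the left side is $\Delta(z+c_a+c_b+y)/(c_a(z+c_a+y))\ge\Delta E/v_a$. So $M$ gains at least $\mu\Delta/(z+c_a+c_b)$ in the exchange. The contribution of $a$ and $b$ changes by

$$\frac{v_a(c_b+\mu)}{(z+c_a)E}-\frac{v_b(c_a+\mu)}{(z+c_b)E}>-\frac{\mu\Delta z}{(z+c_a)(z+c_b)}\ge-\frac{\mu\Delta}{z+c_a+c_b}.$$

Both cases contradict optimality. ∎

### 4.2 The worst case

**Theorem 2.** *The maximum of $Q_n$ over all fleets of $n$ airplanes is the Catalan number $\frac1{n+1}\binom{2n}n$.*

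*Proof.* Consider a sequential feasible solution of $X$ at any load, and let $a=\min X$. The predecessors of $a$ form the set $X\cap B_a(\mathcal C_a)$. Since $\mathcal B_a$ is a chain, this set is determined by its size. The parts before and after $a$ are sequential feasible at their own loads. Thus the largest count $q_m$ for $m$ airplanes satisfies $q_0=1$ and $q_m\le\sum_{i<m}q_iq_{m-1-i}$. This gives the upper bound.

Now take $c_j=2^{j^2}$ and $v_j=2^jc_j$. For $a<b$,

$$\frac{\varphi_b(\mathcal C_a)}{\varphi_a(\mathcal C_a)}=2^{b-a}\,\frac{\mathcal C_a+c_a}{\mathcal C_a+c_b}.$$

If an airplane of index at least $b$ precedes $a$, then $\mathcal C_a\ge c_b$ and the ratio exceeds 1. Otherwise $\mathcal C_a+c_a<2c_{b-1}$, and the ratio is less than $2^bc_{b-1}/c_b<1$.

So an order is sequential feasible exactly when no three indices $a<b<d$ appear in the order $d,a,b$. These permutations are counted by the Catalan number [13, Section 2.2.1]. ∎

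In this fleet $v_j/c_j$ increases and $v_j/c_j^2$ decreases. It is therefore a complete reverse order sequence in the sense of [9], and the bound $2^{n-2}$ of [9, Theorem 3] fails for the definition stated there.

### 4.3 A short list of candidates

**Lemma 2.** *For every $X\subseteq[n]$, one can compute in time $2^{|X|}n^{O(\sqrt n)}\ell^{O(1)}$ a list of at most $2^{|X|}n^{O(\sqrt n)}$ distinct orders of $X$ that contains an optimal order for every load in $\{0,\dots,\bar c\}$.*

*Proof.* Let $q=\lceil\sqrt n\rceil$. Cut a sequential feasible solution, at any load, into at most $q$ consecutive blocks $X_1,X_2,\dots$ of at most $q$ airplanes each. Call $a_i=\min X_i$ the *leader* of block $i$. Record the following data:

- the leaders $a_i$;
- the sets $B_i=B_{a_i}(\mathcal C_{a_i})\in\mathcal B_{a_i}$;
- for every other airplane, one bit telling whether it precedes the leader of its own block.

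There are at most $n^{2q}2^{|X|}$ such records.

A record determines the blocks. Indeed, let $b$ be a nonleader and let $I=\{i:a_i<b\}$. The block of $b$ belongs to $I$, and for $i\in I$, airplane $b$ precedes $a_i$ exactly when $b\in B_i$. If $b$ precedes its own leader, its block is the least $i\in I$ with $b\in B_i$. Otherwise its block is the greatest $i\in I$ with $b\notin B_i$.

Enumerate all records, and keep those that decode to a partition with blocks of size at most $q$. For each block $X_i$, compute the table of the at most $q!$ functions

$$S_\sigma\big(t+c(X_1\cup\dots\cup X_{i-1})\big),\qquad \sigma\text{ an order of }X_i.$$

By Lemma 1, it has $n^{O(\sqrt n)}$ runs and takes time $n^{O(\sqrt n)}\ell^{O(1)}$. For each interval of the common refinement of these tables, put the concatenation of the winning orders on the list. Remove duplicates.

Fix a load $t$. By Theorem 1, one of the partitions comes from an optimal order. Reordering a block does not affect the other blocks, so the concatenation of the winners at $t$ is also optimal. ∎

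## 5 The split search algorithm solves ARP in time $2^{n/2+o(n)}\ell^{O(1)}$

### 5.1 The size of a table

Tables are usually bounded with Davenport–Schinzel sequences [14]. Here two functions may cross about $\log N$ times, and the general bounds do not give $N^{1+o(1)}$ in that range; see [15]. We first cut the functions into pieces that cross only $O(\sqrt n)$ times.

Sharir and Zahl [16] cut algebraic curves by lifting them with their derivative and applying the polynomial method. Zahl [17] used lifts by several derivatives to count higher-order tangencies. We borrow these ideas and prove directly what we need. Fix

$$s=2n,\qquad r=\lceil\sqrt n\rceil+2,\qquad \omega=(4s)^{-r}.$$

Then $3\le r\le s$ and $1/\omega=n^{O(\sqrt n)}$.

**Definition 3.** A map $w$ into $\mathbb R^r$ has **width at least $\kappa$ at $x_0$** if every unit vector $\zeta$ satisfies

$$\max_{|x-x_0|\le1}|\langle\zeta,w(x)-w(x_0)\rangle|\ge\kappa.$$

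Lemma 3 shows that a cluster of zeros gives a lift of substantial width. Lemma 4 shows that two nearby curves can have a difference of substantial width only near a few points attached to one of them.

**Lemma 3.** *Let $p$ be a real polynomial of degree at most $s$ with $\max_k|p^{(k)}(0)|=1$ and with $r$ distinct zeros in $[0,\omega/4]$. Then $|p^{(k)}|\le3$ on $[-1,1]$ for all $k$. Moreover, there are $k_1,\dots,k_r\in\{0,\dots,s\}$ such that $(p^{(k_1)},\dots,p^{(k_r)})$ has width at least $\omega^3$ at $0$.*

*Proof.* The first claim follows from Taylor's formula. Put $b_k=p^{(k)}(0)$, and $b_k=0$ for $k<0$. By Rolle's theorem, $p^{(k)}$ vanishes somewhere in $[0,\omega/4]$ when $0\le k<r$. Hence

$$|b_k|\le3\omega/4\qquad(k<r).\tag{1}$$

Let $\xi\in\mathbb R^r$ be nonzero. The numbers $h_k=\sum_{j=1}^r\xi_jb_{k+j}$ are the coefficients of the product of $\sum_kb_kz^k$ and $\Xi(z)=\sum_j\xi_jz^{r-j}$. Over $\mathbb C$, write

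$$\Xi(z)=\mu\prod_{i=1}^{r-1}(\alpha_iz+\beta_i),\qquad\max(|\alpha_i|,|\beta_i|)=1.$$

Then $|\mu|\ge2^{-r}\|\xi\|_1$.

Multiplying a polynomial with at most $2s$ coefficients by one factor $\alpha_iz+\beta_i$ reduces its largest coefficient modulus by a factor of at most $2s$. To see this, recover the old coefficients one at a time, from the bottom if $|\beta_i|=1$ and from the top otherwise. Hence $\max_k|h_k|\ge\omega\|\xi\|_1$. By (1), the maximum is attained at some $k\ge0$.

Thus the matrix $H=(b_{k+j})_{0\le k\le s,\,1\le j\le r}$ satisfies $\|H\xi\|_\infty\ge\omega\|\xi\|_1$ for all $\xi$. Choose rows $k_1,\dots,k_r$ whose submatrix $H_0$ has the largest absolute determinant. By Cramer's rule, every row of $H$ is a combination of these rows with coefficients in $[-1,1]$. Therefore $\|H_0\xi\|_1\ge\omega\|\xi\|_1$. By duality, $\|H_0^{\mathsf T}\zeta\|_\infty\ge\omega\|\zeta\|_\infty$ for all $\zeta$.

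For a unit vector $\zeta$, let $\psi(x)=\sum_a\zeta_a\big(p^{(k_a)}(x)-p^{(k_a)}(0)\big)$. For $1\le j\le r$ we have $\psi^{(j)}(0)=(H_0^{\mathsf T}\zeta)_j$, so one of these derivatives has modulus at least $\omega/\sqrt r$. Markov's inequality gives $\max_{[-1,1]}|\psi|\ge\omega/(\sqrt r\,s^{2r})\ge\omega^3$. ∎

**Lemma 4.** *Let $\gamma_1,\dots,\gamma_N$ be rational maps from $\mathbb R$ to $\mathbb R^r$. Suppose that the coordinates of $\gamma_i$ have a common denominator $E_i$, and that all numerators and denominators have degree at most $g\ge1$. Let $0<\kappa\le1$ and $D=r\lceil(2N)^{1/r}\rceil$.*

*There are sets $Z_i\subset\mathbb R$ of size $O(Dg)$ and a number $\rho=O(D^4g^3/\kappa)$ with the following property. If $w=\gamma_j-\gamma_i$ has Euclidean norm at most 1 on $[x_0-1,x_0+1]$ and width at least $\kappa$ at $x_0$, then $x_0$ is within $\rho$ of $Z_i\cup Z_j$.*

*Proof.* (1) *A polynomial vanishing on all the curves.* Consider polynomials $\Phi(x,y_1,\dots,y_r)$ of degree at most $Dg$ in $x$ and at most $D/r$ in each $y_a$. They form a space of dimension greater than $2N(Dg+1)$. Each $E_i(x)^D\Phi(x,\gamma_i(x))$ is a polynomial of degree at most $d=2Dg$. Counting linear conditions, we find $\Phi\ne0$ with $\Phi(x,\gamma_i(x))\equiv0$ for all $i$.

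Put $\theta=1/(4\sqrt D)$ and $P_{i,x}(y)=\Phi(x,\gamma_i(x)+y/\theta)$. Write $(T_uP)(y)=P(y+u)$. Then

$$P_{i,x}(0)=0,\qquad P_{j,x}=T_{\theta w(x)}P_{i,x}.\tag{2}$$

(2) *A norm.* On polynomials $P=\sum p_\alpha y^\alpha$ of degree at most $D$, use the Euclidean norm $\|P\|^2=\sum\alpha!\,p_\alpha^2$. It satisfies $\sum_a\|\partial P/\partial y_a\|^2=\sum|\alpha|\,\alpha!\,p_\alpha^2$. So the derivative along a vector $u$ satisfies $\|\partial_uP\|\le\sqrt D\,|u|\,\|P\|$, and

$$\|P\|^2\le\sum_a\|\partial P/\partial y_a\|^2\qquad\text{if }P(0)=0.\tag{3}$$

We have $T_u=\exp\partial_u$ and $T_u-I=\big(I+\sum_{k\ge1}\partial_u^k/(k+1)!\big)\partial_u$. For $|u|\le2\theta$, the operator $\partial_u$ has norm at most $1/2$, and hence

$$\|T_uP\|\le2\|P\|,\qquad\|\partial_uP\|\le2\|T_uP-P\|.\tag{4}$$

(3) *Slow variation.* Let $p$ be a nonzero polynomial of degree at most $d$ with values in a Euclidean space, and let $R\ge1$. Suppose $x_0$ is farther than $2dR$ from the real part of every complex zero of the real polynomial $\|p(x)\|^2$. Then $p(x_0)\neq0$, and factoring gives

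$$\|p(x)\|^2\le\Big(1+\frac1{2d}\Big)^{2d}\|p(x_0)\|^2\le4\|p(x_0)\|^2\qquad(|x-x_0|\le R).$$

By Markov's inequality, $\|p(x)-p(x_0)\|\le(2d^2/R)\|p(x_0)\|$ for $|x-x_0|\le1$.

Apply this to $p=E_i(x)^DP_{i,x}$ and to $p=E_i(x)^D$, and let $Z_i$ consist of the real parts of the zeros involved. Take $\eta=\kappa/(65D)$, $R=8d^2/\eta$ and $\rho=2dR$. If $x_0$ is farther than $\rho$ from $Z_i$, both polynomials vary by a relative amount of at most $\eta/4$. Dividing one by the other, we get $P_{i,x_0}\ne0$ and

$$\|P_{i,x}-P_{i,x_0}\|\le\eta\|P_{i,x_0}\|\qquad(|x-x_0|\le1).\tag{5}$$

(4) *The contradiction.* Suppose $w$ is as in the statement but $x_0$ is farther than $\rho$ from $Z_i\cup Z_j$. Let $P=P_{i,x_0}$, and scale $\Phi$ so that $\|P\|=1$. For $|x-x_0|\le1$, equations (2), (4) and (5) give

$$\|T_{\theta w(x)}P-T_{\theta w(x_0)}P\|\le\|T_{\theta w(x)}(P-P_{i,x})\|+\|P_{j,x}-P_{j,x_0}\|\le4\eta.$$

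Apply $T_{-\theta w(x_0)}$ and use both parts of (4). We obtain $\|\partial_uP\|\le16\eta/\theta$ for every $u=\pm(w(x)-w(x_0))$.

This bound extends to the convex hull of these vectors. By the width assumption, the hull contains the ball of radius $\kappa$ about the origin. Now (3) yields

$$1\le r\Big(\frac{16\eta}{\theta\kappa}\Big)^2=\Big(\frac{64}{65}\Big)^2\frac rD<1,$$

a contradiction. ∎

**Lemma 5.** *Let $f_1,\dots,f_N$ be range functions, with $N\le n!$. There are sets $K_i\subset\mathbb R$, each of size at most $n^{O(\sqrt n)}\ell^{O(1)}$, with the following property. If $0\le t_0<t_1\le\bar c$ are integers and $f_j-f_i\not\equiv0$ has $r$ distinct zeros in $[t_0,t_1]$, then $(t_0,t_1]$ meets $K_i\cup K_j$.*

*Proof.* Let $\lambda$ be the power of two with $\lambda\le t_1-t_0<2\lambda$, and put $\Lambda=8\lambda/\omega$. There are $\ell^{O(1)}$ possible values of $\lambda$. The least multiple $t'$ of $\lambda$ greater than $t_0$ lies in $(t_0,t_1]$. We make sure that $t'\in K_i\cup K_j$.

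For each $\lambda$, put its multiples in $[0,\Lambda\omega^{-5}+\lambda]$ into every $K_i$. We may then assume $t_0>\Lambda\omega^{-5}$. Write

$$(f_j-f_i)(t_0+\Lambda x)=\beta\,\frac{p(x)}{E(x)},\qquad E(x)=\prod_z\Big(1+\frac{\Lambda x}{t_0+z}\Big).$$

Here $E$ has at most $s$ factors, $\deg p\le s$, and $\beta>0$ is chosen so that $\max_k|p^{(k)}(0)|=1$. The numerator of $f_j-f_i$ is a nonzero integer polynomial with coefficients of $\ell^{O(1)}$ bits. Hence $(2\bar c)^{-s}\le\beta\le2^{\ell^{O(1)}}$, where the lower bound comes from its leading coefficient. The polynomial $p$ satisfies Lemma 3, which supplies indices $k_1,\dots,k_r$.

The denominator $E$ has little effect. On the complex disc $|x|\le3s$, the function $G=1/E-1$ has modulus at most $12s^2\omega^5$. Cauchy's estimate gives $|G^{(m)}|\le12s^2\omega^5\,m!/(2s)^m$ on $[-1,1]$. By Leibniz's rule, for $k\le s$,

$$|(p/E)^{(k)}-p^{(k)}|\le72s^2\omega^5\le\omega^4\quad\text{on }[-1,1].$$

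So the vector $((p/E)^{(k_a)})_{a=1}^r$ has norm at most $4\sqrt r$ on $[-1,1]$ and width at least $\omega^3/2$ at 0.

Let $\delta$ be the power of two in $[4\sqrt r\beta,8\sqrt r\beta)$. For $1\le m\le N$, define

$$\gamma_m(x)=\delta^{-1}\big(\Lambda^{k_a}f_m^{(k_a)}(\Lambda x)\big)_{a=1}^r.$$

Then $\gamma_j-\gamma_i$ satisfies the hypotheses of Lemma 4 at $x_0=t_0/\Lambda$, with $\kappa=\omega^4$ and $g=n(s+1)$. Thus $t_0$ is within $\Lambda\rho$ of $\Lambda Z_i\cup\Lambda Z_j$.

The family $(\gamma_m)$ depends only on the parameters $(\lambda,\delta,k_1,\dots,k_r)$, which have $(s+1)^r\ell^{O(1)}$ possible values. For each value, add to $K_m$ the multiples of $\lambda$ within $\Lambda\rho+\lambda$ of $\Lambda Z_m$. Then $t'\in K_i\cup K_j$.

Each value adds $O(Dg\rho/\omega)$ points to $K_m$. Since $N\le n!$, we have $D=n^{O(\sqrt n)}$, and the size bound follows. ∎

We also need a Davenport–Schinzel bound with explicit dependence on the order. Bounds of this kind are standard, and a crude one is enough.

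**Lemma 6.** *Let a word of length at most $2^p$, where $p\ge1$ is an integer, use $M$ letters. Suppose it has no two equal neighbors and no alternating subsequence $abab\cdots$ of length $k\ge2$ with $a\ne b$. Then its length is at most $M(20kp^3)^k$.*

*Proof.* We use induction on $k$, the case $k=2$ being trivial. Any two letters are neighbors fewer than $k$ times. So a stretch of the word that uses $m$ letters has length at most $km^2$.

For each letter, divide the positions strictly between its first and last occurrences into at most $2p$ dyadic intervals, and assign the letter to these intervals. For a dyadic interval $I$, let $w_I$ be the subword formed by the positions in $I$ whose letters are assigned to $I$. Each such letter also occurs before $I$, so $w_I$ has no alternation of length $k-1$.

Mark the first and last occurrence of every letter. In each $w_I$, also mark the first position of every maximal constant piece. By induction, applied to each $w_I$ with its constant pieces contracted, there are at most $4pM(20kp^3)^{k-1}$ marks.

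Consider a stretch of unmarked positions. Its positions that belong to words $w_I$ with a given length of $I$ all carry the same letter, since a change would create a mark. The stretch therefore uses at most $p+1$ letters and has length at most $4kp^2$. Every maximal unmarked stretch follows a mark, and the bound follows. ∎

**Theorem 3.** *The table of any $N\le n!$ range functions has at most $N\,n^{O(\sqrt n)}\ell^{O(1)}$ runs.*

*Proof.* The set $K_i$ of Lemma 5 cuts the line into intervals that are closed on the left and open on the right. Pick an integer in each run. Label it by its winner $i$ together with the interval of $K_i$ containing it. This gives a word on at most $N n^{O(\sqrt n)}\ell^{O(1)}$ letters with no two equal neighbors. By Lemma 1, its length is at most $2^{O(n\log n)}$.

Suppose two letters alternate at integers $x_1<\dots<x_{2r+4}$. Their intervals both contain $[x_2,x_{2r+3}]$, so they have different winners $i<j$. The function $f_j-f_i$ is positive where $j$ wins and nonpositive where $i$ wins. It therefore has $r$ distinct zeros in $[x_2,x_{2r+3}]$, contrary to Lemma 5.

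Lemma 6 with $k=2r+4$ completes the proof. ∎

### 5.2 The algorithm

We split an order at its airplane of smallest index. Similar decompositions were used by Lawler [18] for total tardiness and by Li et al. [7] for ARP. Let $h=\lfloor n/2\rfloor$, write $(k,n]=\{k+1,\dots,n\}$, and define

$$\begin{aligned}
\mathcal B&=\{\emptyset,[n]\}\cup\mathcal B_1\cup\dots\cup\mathcal B_n,\\
\mathcal X&=\{(B'\setminus B)\cap(k,n]:\ B,B'\in\mathcal B,\ 0\le k\le h\},\\
\mathcal T&=\{c(Y)+c(B\cap(h,n]):\ Y\subseteq[h],\ B\in\mathcal B\}.
\end{aligned}$$

Then $|\mathcal X|=O(n^5)$, $|\mathcal T|=O(n^22^h)$ and $\mathcal T\subseteq\{0,\dots,\bar c\}$.

**Algorithm 1 (Split search).**

*Step 1.* For each $X\in\mathcal X$ with $X\subseteq(h,n]$, compute the list of Lemma 2. Compute the table of its functions $S_\pi$ by halving the list recursively and merging.

*Step 2.* Compute $V(X,t)$ for all $(X,t)\in\mathcal X\times\mathcal T$, by increasing $|X|$. Pairs outside $\mathcal X\times\mathcal T$ have value $-\infty$.

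- If $X\subseteq(h,n]$, obtain $V(X,t)=F_X(t)$ by binary search in the table.
- Otherwise let $a=\min X$. For $B\in\mathcal B_a$, put $X'=X\cap B$, $X''=X\setminus(B\cup\{a\})$ and $t'=t+c(X')+c_a$. Set

$$V(X,t)=\max_{B\in\mathcal B_a}\Big\{V(X',t)+\frac{v_a}{t'}+V(X'',t')\Big\}.\tag{6}$$

*Output* an order attaining $V([n],0)$, found by tracing back the maxima.

**Theorem 4.** *Algorithm 1 returns an optimal order. It uses time and space $2^{n/2}n^{O(\sqrt n)}\ell^{O(1)}$.*

*Proof.* By induction, every finite $V(X,t)$ is the distance of an actual order of $X$ at load $t$. It remains to show that $V([n],0)\ge F_{[n]}(0)$.

Let $\pi^*$ be an optimal sequential feasible solution. For $0\le k\le h$, the airplanes $1,\dots,k$ divide $\pi^*$ into $k+1$ possibly empty stretches. Consider such a stretch, with set $X$ and load $t$, lying after airplane $a$ and before airplane $a'$. Put $B=B_a(\mathcal C_a)$ and $B'=B_{a'}(\mathcal C_{a'})$. If $a$ is missing take $B=\emptyset$, and if $a'$ is missing take $B'=[n]$.

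Since $a,a'\le k$, Definition 2 gives $X=(B'\setminus B)\cap(k,n]$. It also shows that the heavy airplanes before the stretch are exactly $B\cap(h,n]$. Hence $(X,t)\in\mathcal X\times\mathcal T$.

We claim that $V(X,t)$ is at least the distance contributed by the stretch. This is clear if $X\subseteq(h,n]$. Otherwise $m=\min X\le h$ splits the stretch into two stretches for $k=m$. This split occurs in (6) with the set $B_m(\mathcal C_m)$, so the claim follows by induction on $|X|$. Taking $k=0$ proves optimality.

In Step 1, each of the polynomially many sets has at most $\lceil n/2\rceil$ members. Its list has length $N\le\min\{n!,\,2^{n/2}n^{O(\sqrt n)}\}$. Theorem 3 applies to every sublist. By Lemma 1, each of the $O(\log N)$ levels of merging takes time $Nn^{O(\sqrt n)}\ell^{O(1)}$. Once $\mathcal T$ is sorted, Step 2 takes polynomial time for each of its $O(n^72^h)$ pairs. ∎

The auxiliary polynomials and cuts of Section 5.1 occur only in the analysis. The algorithm never computes them.

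**Corollary 1.** *The same bound holds for block stacking without counterbalancing with $n$ blocks, and for robust appointment scheduling with $n$ jobs, interval uncertainty and a common underutilization rate.*

*Proof.* The first problem is ARP with $n$ airplanes [4, Theorem 9]. The second amounts to finding an order that attains $F_{[n]}(t)$ for one given load $t$ [5, Section 2]. One auxiliary airplane turns this into ARP [5, Lemma 3.5]. ∎

## 6 The limit of efficient computability schemes

The efficient computability scheme of [9] aims to predict $Q_n$ in polynomial time. Unless $\mathrm P=\mathrm{NP}$, every such prediction is exponentially inaccurate on some fleets.

**Theorem 5.** *It is NP-hard to compute a number between $2^{-n/9}Q_n$ and $2^{n/9}Q_n$, even when the single flight distances $v_j/c_j$ lie within a factor 9 of each other.*

*Proof.* We reduce from Subset Sum with distinct positive integers $e_1,\dots,e_m$, sum $W$ and integer target $1\le\tau\le W$. This problem is NP-hard by Karp's reduction from Exact Cover [19]. Let $K=m^2$ and $H=10(W+K)$. For $1\le i\le2K$, put $t_i=(i-1)(2H+1)$ and

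$$\theta_i=\begin{cases}t_i+H+\tau+\frac12,&i\le K,\\ t_i+\tau+\frac12,&i>K.\end{cases}$$

The fleet consists of the following $n=m+4K$ airplanes.

| Airplane | $c$ | $v/c$ |
|---|---|---|
| item $k$, for $1\le k\le m$ | $e_k$ | $(W+e_k)/(9W)$ |
| $a_i$, for $1\le i\le2K$ | $H$ | $(1+1/H)^{-2i}$ |
| $b_i$, for $1\le i\le2K$ | $H+1$ | $(1+1/H)^{-2i}\,(1+1/(\theta_i+H))$ |

The values $v/c$ lie in $(1/9,2/9]$ for items and in $(1/2,1)$ for the others.

The ratio $\varphi_{b_i}(t)/\varphi_{a_i}(t)$ exceeds 1 exactly when $t>\theta_i$. It always lies strictly between $(1+1/H)^{-1}$ and $1+1/H$. So at every load, both members of pair $i$ have larger factors than both members of pair $i+1$. In a sequential feasible solution, the pairs therefore appear in the order $1,\dots,2K$.

Let $x_i$ be the total rate of the items preceding $a_i$. These are subset sums with $x_1\le\dots\le x_{2K}$. The load of $a_i$ is $t_i+x_i$ if it precedes $b_i$, and $t_i+x_i+H+1$ otherwise. Definition 2 thus imposes the following conditions inside the pairs.

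- For $i\le K$, the order $a_ib_i$ is always allowed, and $b_ia_i$ is allowed exactly when $x_i\ge\tau$.
- For $i>K$, the order $b_ia_i$ is always allowed, and $a_ib_i$ is allowed exactly when $x_i\le\tau$.

Suppose no subset has sum $\tau$. Since the $x_i$ are nondecreasing, the conditional orders cannot be used in both halves. Hence the paired airplanes have at most $2^{K+1}$ arrangements. The items can be inserted in at most $n^m$ ways, so $Q_n\le2^{K+1}n^m$.

Suppose a subset has sum $\tau$. List its items by increasing rate, then the pairs with arbitrary internal orders, and then the remaining items by decreasing rate. The conditions on the pairs hold, since every $x_i=\tau$. We check those on the items, using the fact that the factors of any two items cross at load $W$.

- An item at the front has load less than $W$ and factor greater than $1/(9W)>1/H$. It must precede all airplanes of larger rate, and it does.
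- An item at the back has load $t>2H>W$ and factor less than $2/(9t)$. At that load, every paired airplane has factor at least $1/(4t)$. The item must follow all airplanes of larger rate, and it does.

Thus $Q_n\ge4^K$. The ratio of the two bounds is $2^{K-1}n^{-m}=2^{n/4-o(n)}$, which exceeds $2^{2n/9}$ for large $m$. An estimate as in the statement would decide the Subset Sum instance. ∎

The yes-instances have $Q_n\ge2^{n/2-o(n)}$, although all their single flight distances lie in $[1/9,1]$. So there is no inflection point, depending only on this interval, beyond which $Q_n$ is polynomially bounded.

## 7 Numerical illustration

For $n=3$, the fleet of Theorem 2 has $c=(2,16,512)$ and $v=(4,64,4096)$. Five of its six orders are sequential feasible.

| Order, farthest first | 123 | 132 | 213 | 231 | 312 | 321 |
|---|---|---|---|---|---|---|
| Distance | 13.2839 | 10.0896 | 11.9505 | 11.7651 | 8.1285 | 8.1288 |
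| Sequential feasible | yes | yes | yes | yes | no | yes |

Here $h=1$ and $\bar c=530$. For the heavy set $\{2,3\}$, the order 23 is optimal for loads up to 480, and 32 is optimal from 480 on. Step 2 places airplane 1 after $\emptyset$, $\{2\}$ or $\{2,3\}$ and reads the heavy stretches from the tables. It compares 123, 213 and 231, and returns 123.

## 8 Conclusion

The split search algorithm lowers the worst-case time for ARP from $2^n$ to $2^{n/2+o(n)}$, up to a polynomial in the input length. Enumerating sequential feasible solutions cannot achieve this, since their number reaches the Catalan number. That number is also NP-hard to predict within a factor $2^{n/9}$.

Our bound is asymptotic and uses exponential space, and we have not tested the algorithm in practice. It remains open whether the factor $n^{O(\sqrt n)}$ can be removed, and whether the recent methods for Subset Sum can take ARP below the exponent $1/2$.
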